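# Assortment Optimization at the Scale of Customers Plus Products: Near-Optimal Regret under Logit Choice without Display Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $m$ products with finite inventories to $n$ identifiable customers over $T$ independent, identically distributed arrivals. Each customer follows her own multinomial logit model, and assortments of any size may be shown. The associated sales-based linear program has $nm$ preference weights. We show that they need not be learned. If prices lie in $[0,1]$ and each weight is at most a known multiple $\kappa\ge1$ of the no-purchase weight, a primal-dual policy has expected regret $\tilde O(\kappa\sqrt{(n+m)T})$ against the linear program. No relation between different customers' preferences is assumed. For fixed $\kappa$, $m\ge2$ and $T\ge n+m$, this rate is minimax optimal up to logarithms. When the weights are known and given in rank-$d$ factored form, the same iteration computes an implicitly stored feasible solution, within $\varepsilon$ of optimal per arrival, in $\tilde O((n+m)d/\varepsilon)$ real-number operations. Under the general attraction model, in contrast, regret can stay linear until $T$ is of order $nm$.

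## 1. Introduction

Personalized assortments are linked through inventory, because a unit sold to one customer is unavailable to the others. The choice-based linear program (CBLP) and its compact equivalent, the sales-based linear program (SBLP), coordinate these decisions. Their input is one preference weight for each customer and product.

Zhu et al. (2026) study these programs when every individual is a separate customer type. Their method, SPFOM, alternates between the problems of sampled customers and an update of global shadow prices. It takes the weights as given, and one pass over the market costs order $nm$.

Their case study shows how demanding this input is. It has 38,746 customers, 1,000 products and about 1.37 million choices, or one observation for every 28 weights. They therefore cluster the customers into 160 segments before estimation. Yet the number of choices is about 35 times $n+m$. Moreover, their inner routine sorts the products in the same order for every customer. These two facts lead to our question:

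*Can a market with unrelated individual preferences be optimized from an amount of data that scales with $n+m$ instead of $nm$?*

### 1.1 Our Contributions

We answer the question positively for multinomial logit (MNL) choice with bounded weights, identifiable customers, i.i.d. arrivals and no limit on assortment size. Our method, RANKCUT, maintains one ranking of the products and one cutoff per customer. It carries $O(n+m)$ numbers between iterations.

**Learning.** With weights at most $\kappa$, RANKCUT has expected regret $\tilde O(\kappa\sqrt{(n+m)T})$ against the SBLP under hard inventory constraints (Theorem 1). It knows neither the weights nor the arrival rates. It needs no features, clusters, low rank or nondegeneracy. For fixed $\kappa$, $m\geq 2$ and $T\ge n+m$, the rate is optimal up to logarithms (Theorem 2).

When $n\ge m$ and $\kappa$ is fixed, an average of $\tilde O(1/\varepsilon^2)$ visits per customer therefore gives a loss of $\varepsilon$ per visit. The catalog size enters only through logarithms.

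**Computation.** With known weights in rank-$d$ factored form, RANKCUT solves the SBLP to additive error $\varepsilon$ per arrival in $\tilde O((n+m)d/\varepsilon)$ operations and $\tilde O(1/\varepsilon)$ parallel depth (Theorem 3). It never forms the preference matrix, and it stores the solution implicitly.

**A boundary.** The learning guarantee fails for the general attraction model, even with unlimited inventory (Proposition 1).

### 1.2 Organization of the Paper

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the method and its guarantees. Section 5 treats obstacles to extending them, and Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

The SBLP is due to Gallego et al. (2015). The common sorting used by Zhu et al. (2026) reflects the optimality of revenue-ordered assortments (Talluri and van Ryzin 2004). We do not use the convergence analysis of SPFOM.

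For one unknown MNL model without inventory, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{mT})$. Chen et al. (2018) remove the dependence on $m$ when assortments are unrestricted, by searching for a revenue threshold. Independent copies of their policy give $O(\sqrt{nT})$ for $n$ customers without inventory. Scarce inventory breaks this reduction, because the correct product order then depends on everyone's unknown preferences.

Cheung and Simchi-Levi (2017), Miao et al. (2021) and Aznag et al. (2021) add inventory. The last obtains $\tilde O(\sqrt{mT})$ for a single model with $\kappa=1$, and also allows constraints on assortments. These policies estimate each weight. Paying their rate for each of $n$ equally frequent customers gives $\tilde O(\sqrt{nmT})$, which is vacuous for $T\le nm$. Kallus and Udell (2020) avoid the factor $nm$, without inventory, by assuming low rank. We know of no earlier bound that is additive in $n$ and $m$ for unrelated customers who share inventory.

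Our tools have the following origins.

- The iteration combines dual averaging (Nesterov 2009) with extrapolated gradients (Rakhlin and Sridharan 2013, Malitsky and Tam 2020).
- Steps inversely proportional to capacity appear in the $\tilde O(1/\varepsilon)$-iteration transport method of Li et al. (2023). Allocation by one score per product appears in Agrawal et al. (2018).
- Our display rule is a form of iterated sampling importance resampling (Andrieu et al. 2018), with the customer doing the resampling.
- Our cutoff estimator and its bias bound come from conformal risk control (Angelopoulos et al. 2024).
- Low-rank Sinkhorn iterations (Altschuler et al. 2019) and the prefix sums of causal linear attention (Katharopoulos et al. 2020) precede the implementation in Theorem 3.

## 3. Model Setup and Problem Formulation

Write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. The letter $C$ denotes absolute constants that may change between occurrences.

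Product $j\in[m]$ has price $r_j\in[0,1]$ and integer inventory $c_j$. We may assume $c_j\le T$, and we set $\rho_j=c_j/T$. In each of $T$ periods, customer $i\in[n]$ arrives with probability $\lambda_i$, independently of the past. The seller observes $i$ and shows any set $S$ of products in stock. Given the past, the customer chooses $j\in S\cup\{0\}$ with probability
$$\pi_{ij}(S)=\frac{w_{ij}}{1+\sum_{l\in S}w_{il}},\qquad w_{i0}=1,\quad 0\le w_{ij}\le\kappa .$$
Here $0$ means no purchase and $\kappa\ge1$. The seller observes the choice. A policy knows $n,m,T,r,c,\kappa$, but not $w$ or $\lambda$.

### 3.1 CBLP

The CBLP gives each customer a distribution over assortments. It maximizes expected revenue over the $T$ periods subject to expected sales of at most $c_j$ for each product. Its value $Z$ bounds the expected revenue of every policy, even one that knows $w$ and $\lambda$, because a policy's expected assortment frequencies are feasible. We define
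$$\mathrm{Regret}=Z-\mathbb E[\text{revenue of the policy}].$$

### 3.2 SBLP

Let $Y_i$ be the set of probability vectors $y_i$ on $\{0\}\cup[m]$ with $y_{ij}\le w_{ij}y_{i0}$ for all $j\in[m]$. By the equivalence theorem of Gallego et al. (2015),
$$\frac ZT=\max\Big\{\langle r,D\rangle:\ D_j=\sum_i\lambda_iy_{ij}\le\rho_j\ \ (j\in[m]),\quad y_i\in Y_i\ \ (i\in[n])\Big\}.\tag{1}$$
Inner products run over $j\in[m]$.

Moving mass from a product to outcome $0$ preserves membership in $Y_i$. Deleting product $j$ therefore lowers (1) by at most $\rho_j$, and deleting customer $i$ lowers it by at most $\lambda_i$. To allow such deletions, Section 4.1 assumes only $\sum_i\lambda_i\le1$.

## 4. Methodology Framework and Analysis

### 4.1 The Primal-Dual Approach

Product $j$ has a score $\beta_j$, a shadow price $\eta_j$ and a multiplier $g_j\le1$. The multiplier equals one until the product is *closed* for lack of stock. Customer $i$ has a cutoff $\alpha_i$. These numbers define
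$$\theta_{ij}=g_j\min\{1,e^{\beta_j-\alpha_i}\},\quad \theta_{i0}=1,\quad W_i=\sum_{j=0}^mw_{ij}\theta_{ij},\quad y_{ij}=\frac{w_{ij}\theta_{ij}}{W_i},\quad D_j=\sum_i\lambda_iy_{ij}.\tag{2}$$
We always have $y_i\in Y_i$. The seller knows $\theta$, but need not know $W$, $y$ or $D$. Superscripts denote iterations.

> **Algorithm 1: RANKCUT**
>
> **Input:** iteration count $R$, step size $\gamma$, offset $\Lambda>0$. Let $\sigma=1/200$.
>
> **Initialization:** $\alpha_i^1=0$, $\beta_j^1=-\Lambda$, $g_j^1=1$, $\eta^0=\hat D^0=\hat D^{-1}=0$, $\mathcal C^0=\varnothing$.
>
> **For** $k=1,\dots,R$:
>
> 1. Choose the set of closed products $\mathcal C^k\supseteq\mathcal C^{k-1}$.
> 2. Let $\eta_j^k$ be the projection of $\eta_j^{k-1}+(3\hat D_j^{k-1}-2\hat D_j^{k-2}-\rho_j)/\rho_j$ onto $[0,r_j]$. Set $p_j^k=0$ if $j\in\mathcal C^k$, and $p_j^k=r_j-\eta_j^k$ otherwise.
> 3. Obtain an estimate $\hat D^k\ge0$ of $D^k$, and an increment $z_i^k\in[0,1]$ for each customer.
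> 4. Set $\beta^{k+1}=\beta^k+\gamma p^k$, $\alpha^{k+1}=\alpha^k+\gamma z^k$ and $g_j^{k+1}=g_j^k\exp(-\sigma\mathbf 1\{j\in\mathcal C^k\})$.

Steps 1 and 3 are specified below for each application. The parameters will always satisfy
$$0<\gamma\le1/400,\qquad \kappa me^{-\Lambda}\le1,\qquad \kappa e^{-\Lambda}\le\rho_j/100\quad\text{for all }j.\tag{3}$$

The ideal increment solves a scalar equation. Fix $i$ and $k$, and let $a_j=\beta_j^k-\alpha_i^k$. For $z\in[0,1]$ define
$$\varphi(0,z)=-z,\qquad \varphi(j,z)=\frac{(a_j+\gamma(p_j^k-z))^+-a_j^+}{\gamma\min\{1,e^{a_j}\}}\quad(j\in[m]).\tag{4}$$
These functions are continuous and nonincreasing in $z$, with $\varphi(j,0)\ge0\ge\varphi(j,1)$. They take values in $[-1,1]$. This is immediate unless $-\gamma<a_j<0$, where it follows from $1+a_j/\gamma\le e^{a_j}$.

For $J\sim y_i^k$, put
$$\mu_\pm(z)=\mathbb E\big[(\pm\varphi(J,z))^+\big],\qquad \mu=\mu_+-\mu_-,\qquad G=\sqrt{\mu_+}-\sqrt{\mu_-}.$$
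The ideal increment is the root of $\mu(z)=\mathbb E\varphi(J,z)$, where $G$ also vanishes. Write $\mu_i^k$ and $G_i^k$ for the values at the increment $z_i^k$ actually used.

We measure the movement of the plan by
$$\chi_i^k=\sum_{j=0}^m\frac{(y_{ij}^{k+1}-y_{ij}^k)^2}{y_{ij}^k},\qquad \chi^k=\sum_i\lambda_i\chi_i^k,$$
omitting products of weight zero. Sums over $k<R$ start at $k=1$.

**Lemma 1 (Primal Progress).** *Assume (3). Let $y_i^*\in Y_i$ and $D_j^*=\sum_i\lambda_iy_{ij}^*$. Every run of Algorithm 1 satisfies*
$$\sum_{k<R}\langle p^k,D^*-D^{k+1}\rangle\le\frac{\Lambda+1}{\gamma}-\sum_{k<R}\Big(\frac{\chi^k}{8\gamma}+\frac\sigma\gamma\sum_{j\in\mathcal C^k}D_j^{k+1}\Big)+\sum_{k<R}\sum_i\lambda_i\xi_i^k,$$
*where $\xi_i^k=(y_{i0}^*W_i^k-1)\mu_i^k+(G_i^k)^2$.*

For the dual side, let
$$b_j^k=D_j^k+\rho_j,\qquad \hat b_j^k=\hat D_j^k+\rho_j,\qquad \Delta_j^k=\hat D_j^k+\hat D_j^{k-1}-2\hat D_j^{k-2}.$$

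**Lemma 2 (Dual Progress).** *Assume (3) and*
$$|\hat D_j^k-D_j^k|\le b_j^k/100\qquad\text{for all }j\text{ and all }k\in[R].\tag{5}$$
*There are numbers $Q_j\ge0$ such that, for $1\le K<R$ and $a\in\{0,r_j\}$,*
$$\sum_{k=1}^K(\hat D_j^{k+1}-\rho_j)(a-\eta_j^k)\le\frac{\rho_ja^2}2+\Delta_j^{K+1}(a-\eta_j^K)+Q_j,$$
*and*
$$\sum_jQ_j\le1+42\sum_{k<R}\chi^k+C\sum_{k<R}\sum_j\frac{(\hat D_j^k-D_j^k)^2}{b_j^k}.$$

The negative terms in Lemma 1 pay for the movement term in Lemma 2 and for stock left over at closing. Estimation errors enter through their means and their squares. A customer with $s$ observations in an iteration therefore contributes an error of order $1/s$, instead of $1/\sqrt s$.

### 4.2 Mapping the Iterates to Assortments

The standard conversion of an SBLP solution into assortments requires the weights. We use the following rule instead.

> **Display rule.** Show customer $i$ each product $j$ independently with probability $\theta_{ij}$. Also show the product she bought on her previous visit, if there is one.

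**Lemma 3 (Implementation without Weights).** *Fix $\theta_i$. Under the display rule, the successive choices of customer $i$ form a Markov chain with stationary law $y_i$. From any state, the law after $h$ steps is within total variation distance $e^{-h/(3\kappa)}$ of $y_i$. From state $0$, the law after any positive number of steps is at most $2\kappa y_i$ coordinatewise.*

The same choices determine the increment. Given observations $J_1,\dots,J_s$, let
$$\hat z=\min\Big\{z\in[0,1]:1+\sum_{t=1}^s\varphi(J_t,z)\le0\Big\},\tag{6}$$
with $\hat z=1$ if the set is empty.

**Lemma 4 (Cutoff Estimation).** *If $s\ge0$ and $J_1,\dots,J_s$ are independent with law $y_i^k$, then*
$$-\frac2{s+1}\le\mathbb E\,\mu(\hat z)\le0,\qquad \mathbb E\,G(\hat z)^2\le\frac C{s+1}.$$

The sign of the bias matters. In Lemma 1, $\mu_i^k$ is multiplied by $y_{i0}^*W_i^k$, which can be of order $\kappa m$. Since its mean is nonpositive, this factor costs nothing.

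### 4.3 Optimality Guarantees

Let $C_0$ be a sufficiently large absolute constant, and set
$$\Lambda=10\log(2\kappa nmT),\quad h=\lceil3\kappa\Lambda\rceil,\quad H=\lceil200\Lambda\rceil,\quad \gamma=\frac{\sigma}{4H},$$
$$N=\big\lceil\kappa\sqrt{(n+m)T}\big\rceil,\qquad R=\lfloor T/N\rfloor-1.$$

> **Algorithm 2: RANKCUT with unknown preferences**
>
> If $T<9HN$, show nothing. Otherwise:
>
> 1. Delete the products with $\rho_j<C_0h\Lambda/N$.
> 2. Show nothing for $N$ periods. Delete the customers who arrive fewer than $2C_0\kappa h$ times in these periods. They are shown nothing afterwards.
> 3. Run Algorithm 1 with one batch of $N$ periods per iteration. In batch $k$:
>    - At the start, close every product whose remaining stock is below $2HN\hat b_j^{k-1}$.
>    - Use the display rule with $\theta^k$, starting every customer in state $0$.
>    - Let $N\hat D_j^k$ be the sales of product $j$ in the batch.
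>    - Compute $z_i^k$ by (6) from the choices at visits $h,2h,3h,\dots$ of customer $i$ in the batch.
> 4. Stop selling after batch $R$, or earlier if a sold-out product would be shown.

**Theorem 1 (Additive Regret).** *For every instance of the model in Section 3, Algorithm 2 satisfies*
$$\mathrm{Regret}\le C\kappa\sqrt{(n+m)T}\,\log^2(2\kappa nmT).$$

The iteration loses the revenue of $\tilde O(1)$ batches in total. For fixed $\kappa$, estimation loses $\tilde O(n+m)$ in each batch. The batch length balances the resulting terms $N$ and $(n+m)T/N$.

**Theorem 2 (Lower Bound).** *Let $m\ge2$ and $T\ge n+m$. Every policy has regret at least $\sqrt{(n+m)T}/C$ on some instance with $\kappa=1$ and uniform arrivals.*

The $\sqrt{nT}$ part of this bound also holds against the best policy that knows the weights. For $n\ge m$ and fixed $\kappa$, the two theorems thus determine the cost of not knowing preferences, up to logarithms. The $\sqrt{mT}$ part comes from random demand and affects informed sellers too.

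### 4.4 Parallel Computing with Factored Preferences

When $w$ and $\lambda$ are known, we close nothing, take $\hat D^k=D^k$, and use the ideal increments. Because all customers share one ranking, an iteration then reduces to sorting, prefix sums and binary searches. We count real arithmetic, comparisons and exponentials at unit cost.

**Theorem 3 (Solving the SBLP without Forming It).** *Suppose $\lambda$ is known and $w_{ij}=u_i^\top x_j\in[0,\kappa]$ for given vectors $u_i,x_j\in\mathbb R^d$. Let $\varepsilon\in(0,1)$. After $R=O(\varepsilon^{-1}\log(2\kappa m/\varepsilon))$ iterations, RANKCUT deterministically yields a feasible solution of (1) with value at least $Z/T-\varepsilon$.*

*Each iteration takes $O((n+m)d\log(n+m))$ operations and $O(\log^2((n+m)d))$ parallel depth. The solution is stored in $O((n+m)R)$ numbers besides the input. Any entry $y_{ij}$ with $j\in[m]$ can be evaluated in $O(d+R)$ operations.*

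Weights that are linear in $d$ product features have this form, even when every customer has her own coefficients. For fixed $d$, $\varepsilon$ and $\kappa$, the work is nearly linear in $n+m$, although (1) has $n(m+1)$ variables.

## 5. Limits on Extensions

The general attraction model (GAM) adds shadow weights $0\le v_{ij}\le w_{ij}$. The choice probabilities become
$$\pi'_{ij}(S)=\frac{w_{ij}}{1+\sum_{l\in S}w_{il}+\sum_{l\in[m]\setminus S}v_{il}}.$$
It has a compact SBLP just as the MNL model does (Gallego et al. 2015), but it is much harder to learn.

**Proposition 1.** *Let $m\ge2$ and $T\le n(m-1)/10$. Under the GAM with unknown shadow weights, every policy has regret at least $T/96$ against the CBLP on some instance. This holds with known weights $w_{ij}\le1$, uniform arrivals and $c_j=T$.*

Some freedom in assortment size is also necessary. If only one product may be shown and stock is ample, each customer is a separate $m$-armed bandit.

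## 6. Conclusions and Future Research

With bounded MNL weights, identifiable customers, i.i.d. arrivals and unrestricted assortments, near-optimal personalization under inventory constraints needs data on the scale of $n+m$. With factored weights of small rank, approximate computation has the same scale.

Our constants are large and we have not tested the method, so we claim no numerical guarantee at the size of the case study in Section 1. Natural next questions are whether the factor $\kappa$ can be removed, and what rate is possible when preferences drift.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

Fix a customer and an iteration. Drop their indices, and use primes for the next iterate. Let
$$a_j'=a_j+\gamma(p_j-z),\qquad \nu_j=\frac{(a_j')^+-a_j^+}{\gamma},\qquad \ell_j=\log\frac{\theta_j'}{\theta_j}.$$
Since $\log\min\{1,e^a\}=a-a^+$, definitions (2) and (4) give
$$\ell_0=0,\qquad \ell_j=\gamma(p_j-z-\nu_j)-\sigma\mathbf 1\{j\in\mathcal C\},\qquad W\mu=\sum_{j\in[m]}w_jg_j\nu_j-z.$$
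We use two facts about signs.

- If $\nu_j>0$, then $p_j>0$, so $j$ is open. Also $a_j'>0$. Hence $\theta_j'=g_j=1$ and $\ell_j\ge0$.
- If $\nu_j<0$, then $a_j'<a_j$, so $\ell_j\le0$.

Because $\theta_j'\le g_j\le1$, it follows that
$$\nu_j\le g_j\nu_j\le\theta_j'\nu_j.\tag{7}$$

*Stability.* The map $a\mapsto a-a^+$ is nondecreasing and 1-Lipschitz. Thus every $\ell_j$ lies in $[-\sigma-\gamma z,\gamma(1-z)]$, and $\ell_j\le-\sigma$ for closed $j$. From $y_j'=y_je^{\ell_j}/\sum_{l=0}^my_le^{\ell_l}$ we get
$$e^{-0.01}y_j\le y_j'\le e^{0.01}y_j\quad(0\le j\le m),\qquad y_j'\le e^\gamma y_j\quad(j\in\mathcal C).\tag{8}$$

*One step.* Let $\Phi=\alpha+\log W$ and $\tau=y_0'/y_0$, so that $y_j'=\tau e^{\ell_j}y_j$. The relative entropy satisfies
$$\mathrm{KL}(y'\|y)=\langle\ell,y'\rangle-\log(W'/W).$$
By (7), $\langle\nu,y'\rangle-zy_0'\ge y_0'W\mu=\tau\mu$. Substituting the formula for $\ell$ gives
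$$\gamma\langle p,y'\rangle\ge\Phi'-\Phi+\mathrm{KL}(y'\|y)+\sigma\sum_{j\in\mathcal C}y_j'+\gamma\tau\mu.\tag{9}$$
For $0<x\le2$ we have $x\log x-x+1\ge(x-1)^2/4$. So (8) implies $\mathrm{KL}(y'\|y)\ge\chi/4$.

Next we replace $\tau\mu$ by $\mu$. Outcomes with $\varphi>0$ have total $y$-mass at least $\mu_+$ and satisfy $y_j'\ge\tau y_j$. Outcomes with $\varphi<0$ have mass at least $\mu_-$ and satisfy $y_j'\le\tau y_j$. Using the first group if $\tau\ge1$, and the second otherwise,
$$\chi\ge(\tau-1)^2\min\{\mu_+,\mu_-\}.$$
Also $|\mu|=|G|\big(2\sqrt{\min\{\mu_+,\mu_-\}}+|G|\big)$, and $|\tau-1|\le0.02$ by (8). Therefore
$$|(\tau-1)\mu|\le2|G|\sqrt\chi+0.02\,G^2\le\frac\chi{8\gamma}+G^2.$$
Inequality (9) becomes
$$\langle p,y'\rangle\ge\frac{\Phi'-\Phi}\gamma+\frac\chi{8\gamma}+\frac\sigma\gamma\sum_{j\in\mathcal C}y_j'+\mu-G^2.\tag{10}$$

*The comparator.* Let $f=\sum_{j\in[m]}w_ja_j^+-\alpha$. Then $f^1=0$, and (7) gives
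$$f'-f=\gamma\Big(\sum_{j\in[m]}w_j\nu_j-z\Big)\le\gamma W\mu.$$
Since $y_j^*\le w_jy_0^*$ and $W\ge1$,
$$\langle\beta,y^*\rangle=\alpha(1-y_0^*)+\langle a,y^*\rangle\le\alpha+y_0^*f\le\Phi+y_0^*f.$$
Apply this at iteration $R$, where $\beta_j^R=-\Lambda+\gamma\sum_{k<R}p_j^k$. We obtain
$$\sum_{k<R}\langle p^k,y^*\rangle\le\frac{\Lambda+\Phi^R}\gamma+y_0^*\sum_{k<R}W^k\mu^k.$$
Subtract the sum of (10) over $k<R$, and use $\Phi^1\le\kappa me^{-\Lambda}\le1$. Summing over customers with weights $\lambda_i$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Set $D^0=D^{-1}=0$. By (3), $D_j^1\le\rho_j/100$. With (8), this shows that consecutive values of $b_j^k$ differ by a factor of at most $e^{0.01}$. By (5), for $k,k'\in\{-1,\dots,R\}$,
$$0.95\,b_j^k\le\hat b_j^{k'}\le1.05\,b_j^k\qquad\text{whenever }|k-k'|\le3.\tag{11}$$

Fix $j$ and drop it from the notation. Let $\zeta^k=3\hat D^{k-1}-2\hat D^{k-2}-\rho$. The projection in Step 2 gives
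$$\zeta^k(a-\eta^k)\le\frac\rho2\Big[(a-\eta^{k-1})^2-(a-\eta^k)^2-(\eta^k-\eta^{k-1})^2\Big].$$
Moreover $\hat D^{k+1}-\rho=\zeta^k+\Delta^{k+1}-\Delta^k$. Sum by parts and discard the nonpositive term $-\Delta^1a$. This yields
$$\sum_{k=1}^K(\hat D^{k+1}-\rho)(a-\eta^k)\le\frac{\rho a^2}2+\Delta^{K+1}(a-\eta^K)+\sum_{k=1}^K\psi^k,$$
where $\psi^k=\Delta^k(\eta^k-\eta^{k-1})-\frac\rho2(\eta^k-\eta^{k-1})^2$.

We claim that $\psi^k\le2(\Delta^k)^2/b^k$. If $b^k\le4\rho$, this follows from $\psi^k\le(\Delta^k)^2/(2\rho)$. If $b^k>4\rho$, then $k\ge2$, and for $k'\in\{k-1,k\}$ inequality (11) gives
$$\zeta^{k'}=3\hat b^{k'-1}-2\hat b^{k'-2}-2\rho\ge0.75\,b^k-2\rho>\rho.$$
Both $\eta^{k-1}$ and $\eta^k$ then equal $r_j$, so $\psi^k=0$. This proves the claim.

Take $Q_j=2\sum_{k<R}(\Delta_j^k)^2/b_j^k$. Separating true demand from estimation error,
$$(\Delta^k)^2\le10\big[(D^k-D^{k-1})^2+(D^{k-1}-D^{k-2})^2\big]+C\sum_{k'=k-2}^k(\hat D^{k'}-D^{k'})^2.$$
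Each difference of true demands occurs for at most two values of $k$, and $40e^{0.02}<42$. Hence
$$\sum_jQ_j\le42\sum_{k=0}^{R-2}\sum_j\frac{(D_j^{k+1}-D_j^k)^2}{b_j^k}+C\sum_{k<R}\sum_j\frac{(\hat D_j^k-D_j^k)^2}{b_j^k}.$$
In the first double sum, the inner sum for $k=0$ is at most $1/100$. For $k\ge1$ it is at most $\chi^k$, because Cauchy–Schwarz gives
$$(D_j^{k+1}-D_j^k)^2\le D_j^k\sum_i\lambda_i\frac{(y_{ij}^{k+1}-y_{ij}^k)^2}{y_{ij}^k}.\qquad∎$$

### A.3 Proof of Lemma 3

Drop the index $i$. Let $\Xi$ be the independently drawn set, and write $w(A)=\sum_{l\in A}w_l$. For distinct states $j$ and $l$, the transition probability is
$$P(j,l)=\theta_lw_l\,\mathbb E\frac1{w(\Xi\cup\{0,j,l\})}.$$
For $j=l$, the same formula holds without the factor $\theta_l$. Thus $y_jP(j,l)$ is symmetric in $j$ and $l$, and $y$ is stationary.

The denominator has mean at most $W+2\kappa\le3\kappa W$. Jensen's inequality gives $P(j,l)\ge y_l/(3\kappa)$ for all $j,l$. Each step therefore contracts total variation distance by a factor $1-1/(3\kappa)$.

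Finally, $X=w(\Xi\cup\{0\})\ge1$ has mean $W$ and variance at most $\kappa W$. The identity
$$\frac1X=\frac1W-\frac{X-W}{W^2}+\frac{(X-W)^2}{W^2X}$$
gives $\mathbb E[1/X]\le2\kappa/W$. Hence $P(0,\cdot)\le2\kappa y$. Stationarity preserves this bound at later steps. ∎

### A.4 Proof of Lemma 4

Let $S_s(z)=\sum_{t\le s}\varphi(J_t,z)$. By continuity, either $S_s(\hat z)=-1$, or else $\hat z=1$ and $S_s(1)>-1$.

*Bias.* Add an independent observation $J_{s+1}$, and define
$$z'=\min\{z\in[0,1]:S_{s+1}(z)\le0\},\qquad z''=\max\{z\in[0,1]:S_{s+1}(z)\ge-2\}.$$
We have $-2\le S_{s+1}(\hat z)\le0$, so $z'\le\hat z\le z''$. Both $z'$ and $z''$ are symmetric functions of the $s+1$ observations. Monotonicity and exchangeability give
$$-\frac2{s+1}\le\frac{\mathbb ES_{s+1}(z'')}{s+1}\le\mathbb E\varphi(J_{s+1},\hat z)\le\frac{\mathbb ES_{s+1}(z')}{s+1}\le0.$$
The middle term equals $\mathbb E\mu(\hat z)$.

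*Second moment.* The case $s=0$ follows from $|G|\le1$, so let $s\ge1$. At a fixed $z$, both $\mathbb E\varphi^2$ and $|\mu|$ are at most $\mu_++\mu_-$. Also $\mu^2\ge G^2(\mu_++\mu_-)$ and $|\mu|\ge G^2$. Bernstein's inequality gives
$$\Pr\big(|S_s(z)-s\mu(z)|\ge s|\mu(z)|/2\big)\le2e^{-sG(z)^2/11}.\tag{12}$$

The function $G$ is continuous and nonincreasing, with $G(0)\ge0\ge G(1)$. Let $x\ge\sqrt{2/s}$.

- If $G(\hat z)>x$ is possible, fix $z$ with $G(z)=x$. The event implies $\hat z<z$, so $S_s(z)\le-1$, although $\mu(z)>0$.
- If $G(\hat z)<-x$ is possible, fix $z$ with $G(z)=-x$. The event implies $\hat z>z$, so $S_s(z)>-1$, although $s\mu(z)\le-2$.

In each case the event in (12) occurs. Thus $\Pr(|G(\hat z)|>x)\le4e^{-sx^2/11}$, and integration finishes the proof. ∎

### A.5 Proof of Theorem 1

If $T<9HN$, the bound follows from $Z\le T$. Assume $T\ge9HN$, and write $\delta=e^{-\Lambda}$. We analyze the process that ignores stock-outs, and show that it agrees with Algorithm 2 with high probability.

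*Deletions.* By Chernoff bounds, with probability at least $1-n\delta$, every retained customer has $\lambda_iN\ge C_0\kappa h$ and every deleted customer has $\lambda_iN\le4C_0\kappa h$. The complementary event costs at most $Tn\delta\le1$. Condition on an outcome of the first $N$ periods with this property.

From now on, sums run over retained customers and products. Condition (3) holds for them. Let $y^*$ solve the reduced SBLP, and let $V=\langle r,D^*\rangle$. By Section 3.2,
$$Z\le TV+\frac TN\,C_0h\,(4\kappa n+m\Lambda).\tag{13}$$

**Lemma 5 (One Batch).** *Conditional on the history before batch $k$, the following hold.*

*(a) With probability at least $1-CmT^2\delta$, inequality (5) holds at $k$ for all $j$, and*
$$\sum_j\frac{(\hat D_j^k-D_j^k)^2}{b_j^k}\le\frac{Ch(n+m\Lambda)}N.$$

*(b) $\|\mathbb E\hat D^k-D^k\|_1\le2nh/N+2\delta$.*

*(c) $\sum_i\lambda_i\mathbb E\xi_i^k\le Cnh/N$.*

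*Proof.* Drop the index $k$. Let $N_i$ be the number of visits of customer $i$. Generate her choices as an infinite chain $J_{i,1},J_{i,2},\dots$, independent of the arrivals and of the other chains. By Lemma 3, a choice is within total variation distance $\delta$ of $y_i$, given the chain up to $h$ steps earlier.

(a) Write $N(\hat D_j-D_j)=A_j+B_j+F_j$, where
$$A_j=\sum_iN_iy_{ij}-ND_j,\qquad B_j=\sum_i\sum_{h<t\le N_i}\big(\mathbf 1\{J_{i,t}=j\}-y_{ij}\big),$$
and $F_j$ is the corresponding sum over $t\le\min\{h,N_i\}$. Recall that $Nb_j\ge C_0h\Lambda$. In this part, $C$ does not depend on $C_0$.

The term $A_j$ is a centered sum of $N$ independent variables in $[0,1]$ with mean $D_j$. With probability at least $1-2\delta$, Bernstein's inequality gives $|A_j|\le C\sqrt{\Lambda Nb_j}$. In that case $\sum_iN_iy_{ij}\le CNb_j$.

Given such arrivals, split $B_j$ by the residue of $t$ modulo $h$. The choices in one class are within total variation distance $N\delta$ of independent draws from the laws $y_i$. Apply Bernstein's inequality to each class and Cauchy–Schwarz across the $h$ classes. Except with probability $CT^2\delta$,
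$$|A_j+B_j|\le C\sqrt{h\Lambda Nb_j}\le CNb_j/\sqrt{C_0}.$$

For $F_j$, note that $h\sum_iy_{ij}\le ND_j/(C_0\kappa)$, because $\lambda_iN\ge C_0\kappa h$. The count $\sum_i\sum_{t\le h}\mathbf 1\{J_{i,t}=j\}$ is a sum of independent variables in $[0,h]$. By Lemma 3, its mean is at most $2ND_j/C_0$. With probability at least $1-\delta$, it is at most $4ND_j/C_0+Ch\Lambda$. Hence $|F_j|\le CNb_j/C_0$.

These bounds give (5) when $C_0$ is large enough. They also give
$$\frac{(\hat D_j-D_j)^2}{b_j}\le\frac{C(h\Lambda+|F_j|)}N.$$
Since $\sum_j|F_j|\le2nh$, a union bound over $j$ proves (a).

(b) We have $\mathbb EA_j=0$, $\sum_j|\mathbb EB_j|\le2N\delta$ and $\sum_j|F_j|\le2nh$.

(c) The function $\varphi$ and the factor $y_{i0}^*W_i\ge0$ are fixed before the batch. Given $N_i$, the estimator uses $s=\lfloor N_i/h\rfloor$ choices. They are within total variation distance $N\delta$ of independent draws from $y_i$. Since $|\xi_i|\le3\kappa m$, Lemma 4 gives
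$$\mathbb E[\xi_i\mid N_i]\le\frac C{s+1}+C\kappa mN\delta\le\frac{Ch}{N_i+1}.$$
The count $N_i$ is binomial, so $\mathbb E[1/(N_i+1)]\le1/(\lambda_iN)$. This proves (c). ∎

Let $\mathcal E$ be the event that both of the following hold:

- The conclusions of Lemma 5(a) hold in every batch.
- No product is shown in a batch in which its multiplier is at most $\delta$.

Each batch starts in state $0$, so a product can be shown only after an independent draw selects it in that batch. Hence $\Pr(\mathcal E^c)\le CmT^3\delta$.

*No stock-out occurs on $\mathcal E$.* No product closes at $k=1$, since $c_j=T\rho_j\ge2HN\rho_j$. Suppose $j$ is open in batch $k$. Its stock at the start is at least $2HN\hat b_j^{k-1}$. By (5) and (8), its sales in that batch are at most $1.05N\hat b_j^{k-1}$.

Suppose it closes at $k+1$. By (8), its demand then grows by a factor of at most $e^{\gamma H}=e^{1/800}$ over $H$ batches. Since $(1.01/0.99)e^{0.02+1/800}<1.05$, the same sales bound holds in batches $k+1,\dots,k+H$. Afterwards its multiplier is at most $e^{-\sigma H}\le\delta$, so it is not shown. As $1.05(H+1)<2H$, its stock stays positive.

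*The dual terms.* Let $\bar\eta^k=r-p^k$. This equals $\eta_j^k$ for open products and $r_j$ for closed ones. On $\mathcal E$ we bound
$$U_j=\sum_{k<R}\bar\eta_j^k(\rho_j-\hat D_j^{k+1}).$$
If $j\notin\mathcal C^{R-1}$, Lemma 2 with $a=0$ and $K=R-1$ gives $U_j\le2\hat D_j^{R-2}+Q_j$.

Otherwise $j$ closes at some batch $k_j\in\{2,\dots,R-1\}$. Put $B_j^\circ=b_j^{k_j+1}$. By the closing rule and (11), its stock $I_j$ at that moment is below $2.1HNB_j^\circ$. We have
$$U_j=r_j\sum_{k<R}(\rho_j-\hat D_j^{k+1})+\sum_{k<k_j}(\hat D_j^{k+1}-\rho_j)(r_j-\eta_j^k).$$
The first term is at most $I_j/N$, because $R\rho_j\le c_j/N$ and $\hat D_j^1\le\rho_j$. By Lemma 2 with $a=r_j$, the second is at most $\rho_j/2+\hat D_j^{k_j}+\hat D_j^{k_j-1}+Q_j$. Using (11),
$$U_j\le3HB_j^\circ+Q_j.$$

Total sales are at most $T$. With sums over $j\in\mathcal C^{R-1}$, this gives
$$\sum_j\rho_j\le1+\sum_j\frac{I_j}T\le1+\frac14\sum_jB_j^\circ,\qquad\text{so}\qquad \sum_jB_j^\circ\le\frac43\Big(1+\sum_jD_j^{k_j+1}\Big).$$
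Now sum $U_j$ over all products, and use Lemmas 2 and 5(a). On $\mathcal E$,
$$\sum_jU_j\le4H+3+\sum_{k<R}\Big(42\chi^k+4H\sum_{j\in\mathcal C^k}D_j^{k+1}\Big)+\frac{CRh(n+m\Lambda)}N.\tag{14}$$
Outside $\mathcal E$ we use $\sum_jU_j\le mT$.

*Conclusion.* Feasibility of $y^*$ gives $\langle p^k,D^*\rangle\ge V-\langle\bar\eta^k,\rho\rangle$. Therefore
$$\sum_{k<R}\big(V-\langle r,\hat D^{k+1}\rangle\big)\le\sum_{k<R}\langle p^k,D^*-D^{k+1}\rangle+\sum_{k<R}\langle p^k,D^{k+1}-\hat D^{k+1}\rangle+\sum_jU_j.$$
Take expectations. Bound the first sum on the right by Lemmas 1 and 5(c). Bound the second by Lemma 5(b), which applies because $p^k$ is fixed before batch $k+1$. Bound the third by (14).

Since $1/(8\gamma)\ge42$ and $\sigma/\gamma=4H$, the negative terms of Lemma 1 absorb the sum over $k$ in (14). We obtain
$$\mathbb E\sum_{k<R}\big(V-\langle r,\hat D^{k+1}\rangle\big)\le C\Lambda^2+\frac{CRh(n+m\Lambda)}N+Cm^2T^4\delta.$$

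Multiply by $N$. At most $3N$ periods lie outside batches $2,\dots,R$. Stopping at a stock-out loses at most $T\Pr(\mathcal E^c)$. All terms containing $\delta$ are $O(1)$. With (13),
$$\mathrm{Regret}\le CN\Lambda^2+C\,\frac TN\,h(\kappa n+m\Lambda)\le C\kappa\Lambda^2\sqrt{(n+m)T}.\qquad∎$$

### A.6 Proof of Theorem 2

It suffices to prove lower bounds of order $\sqrt{nT}$ and $\sqrt{mT}$ separately.

*Customers.* We give each customer a two-product testing problem of the kind used by Chen et al. (2018). Take $c_j=T$, $r_1=1$ and $r_2=1/3$. Let $w_{i2}=1$ and $w_{i1}=1/2+s_i\epsilon$, where the $s_i$ are independent uniform signs and $0<\epsilon\le1/8$. All other products have weight zero. An informed seller earns exactly $Z$.

The expected revenue of $\{1\}$ minus that of $\{1,2\}$ is
$$\frac{2s_i\epsilon/3}{(1+w_{i1})(2+w_{i1})}.$$
A set without product 1 earns at most $1/6$, while $\{1\}$ earns at least $3/11$. Thus $s_i$ determines the optimal value of $S\cap\{1,2\}$, and every other value loses at least $\epsilon/7$.

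All nonzero choice probabilities are at least $1/7$. Flipping $s_i$ therefore changes the law of the history by relative entropy at most $C\epsilon^2T/n$. Take $\epsilon$ to be a small constant times $\sqrt{n/T}$. By Pinsker's inequality, the two laws are then within total variation distance $1/2$.

Averaged over the signs, the policy errs in each period with probability at least $1/4$. Some sign vector thus gives regret at least $T\epsilon/28$.

*Products.* Take $r_j=1$, $w_{ij}=1/m$ and $c_j=c=\lceil T/(2m)\rceil$. Showing everything is feasible in (1), so $Z\ge T/2$. Showing a fraction $x$ of the products earns
$$\frac x{1+x}\le\frac12-\frac{1-x}4.$$
If product $j$ is shown in $X_j$ periods, then
$$\mathrm{Regret}\ge\frac1{4m}\sum_j\mathbb E[T-X_j].$$

Whenever it is shown, product $j$ sells with conditional probability at least $q=1/(2m)$. It cannot be shown after $c$ sales. Hence $\Pr(X_j\le t)\ge\Pr(\mathrm{Bin}(t,q)\ge c)$.

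Choose $t=T-\lfloor\sqrt{mT}/2\rfloor$. Then $t\ge T/2$, $t\ge c$ and $T-t\ge\sqrt{mT}/4$. The binomial variance is at least $3T/(16m)$, and $c$ exceeds the mean by at most $1+\sqrt{T/m}/4$.

When $T/m$ exceeds a large constant, the Berry–Esseen theorem bounds $\Pr(\mathrm{Bin}(t,q)\ge c)$ below by a positive absolute constant. Otherwise $c$ and $tq$ are bounded and $tq\ge1/4$, so
$$\Pr(\mathrm{Bin}(t,q)=c)\ge(tq/c)^ce^{-2tq}$$
does the same. Thus $\mathbb E[T-X_j]\ge\sqrt{mT}/C$. ∎

### A.7 Proof of Theorem 3

*Accuracy.* Delete the products with $\rho_j<\varepsilon/(2m)$, losing at most $\varepsilon/2$. Let $y^*$ solve the reduced program, with value $V$. Take $\gamma=1/400$ and $\Lambda=\lceil\log(200\kappa m/\varepsilon)\rceil$, so that (3) holds. With exact demands and ideal increments, (5) holds and every $\xi_i^k$ is zero.

Let $\bar y$ and $\bar D$ be the averages of iterates $2,\dots,R$. Set $a_j=r_j$ if $\bar D_j>\rho_j$, and $a_j=0$ otherwise. Since $D^*\le\rho$,
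$$(R-1)\Big[V-\sum_jr_j\min\{\bar D_j,\rho_j\}\Big]\le\sum_{k<R}\langle p^k,D^*-D^{k+1}\rangle+\sum_{k<R}\langle a-\eta^k,D^{k+1}-\rho\rangle.$$
We have $\sum_j\rho_ja_j^2\le\sum_j\bar D_j\le1$ and $\sum_j|\Delta_j^R|\le4$. As $1/(8\gamma)=50>42$, Lemmas 1 and 2 bound the right side by $400\Lambda+406$. So $R=O(\Lambda/\varepsilon)$ makes the bracket at most $\varepsilon/2$.

For each $j$ with $\bar D_j>\rho_j$, multiply column $j$ of $\bar y$ by $\rho_j/\bar D_j$, and move the removed mass to outcome $0$. The result is feasible, and its value is $\sum_jr_j\min\{\bar D_j,\rho_j\}$. It is described by the column factors and the stored values $\alpha_i^k$, $\beta_j^k$ and $W_i^k$. By (2), an entry takes $O(d+R)$ operations to evaluate.

*Implementation.* Since every $g_j=1$, the proof of Lemma 1 gives $f'-f=\gamma W\mu=0$. Thus $f$ stays zero, and each cutoff is the unique solution of
$$\alpha_i=\sum_jw_{ij}(\beta_j-\alpha_i)^+=u_i^\top\sum_{j:\beta_j\ge\alpha_i}(\beta_j-\alpha_i)x_j.$$
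Sort the scores, and form cumulative sums of $x_j$, $\beta_jx_j$ and $e^{\beta_j}x_j$ in that order. A binary search over the scores, followed by one linear equation, finds $\alpha_i$ in $O(d\log(2m))$ operations. The same sums give
$$W_i=1+u_i^\top\Big(\sum_{j:\beta_j\ge\alpha_i}x_j+e^{-\alpha_i}\sum_{j:\beta_j<\alpha_i}e^{\beta_j}x_j\Big).$$
After sorting the cutoffs, cumulative sums over customers give
$$D_j=x_j^\top\Big(\sum_{i:\alpha_i\le\beta_j}\frac{\lambda_iu_i}{W_i}+e^{\beta_j}\sum_{i:\alpha_i>\beta_j}\frac{\lambda_ie^{-\alpha_i}u_i}{W_i}\Big).$$
Parallel merge sort, parallel prefix sums and simultaneous binary searches achieve the stated work and depth. ∎

### A.8 Proof of Proposition 1

Let $M=m-1$. One premium product has price 1, weight 1 and shadow weight 0. The other $M$ products are cheap, with price $1/8$ and weight $1/M$. Their shadow weights $v_{ij}$ are independent and uniform on $\{0,1/M\}$.

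Fix a customer and an assortment. Suppose $AM$ cheap products have positive shadow weight, and $aM$ of these are shown. Suppose $bM$ cheap products with zero shadow weight are shown. If the premium product is included, the expected revenue is
$$\frac{1+(a+b)/8}{2+A+b},\qquad 0\le a\le A,\quad 0\le b\le1-A.$$
Its derivative in $a$ is at least $1/24$, and its derivative in $b$ is at most $-1/24$. Without the premium product the revenue is at most $1/8$, while the optimum is at least $1/3$.

The optimal assortment therefore contains exactly those cheap products with positive shadow weight. Any assortment loses at least $1/24$ times the fraction of cheap products it misclassifies.

Given that a cheap product is bought, its identity is uniform among those shown, whatever $v$ is. A visit thus conveys information about $v$ only through one of three outcomes: premium, cheap or no purchase. The mutual information between $v$ and the history, including the policy's randomness, is at most $T\log3\le0.11\,nM$.

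In any period, the assortments that the policy would show to the $n$ customers form a guess of all $nM$ bits. Let $q$ be the expected fraction guessed wrongly. Fano's inequality for each bit and concavity of entropy give
$$-q\log q-(1-q)\log(1-q)\ge\log2-0.11,$$
which forces $q\ge1/4$. Arrivals are uniform, so each period loses at least $1/96$ on average over $v$. Some $v$ gives regret at least $T/96$. ∎
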